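\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Error Exponents of Continuous-Time Gaussian Broadcast Channels with Several Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
Liu and Han derived the capacity region of the continuous-time white Gaussian broadcast channel without bandwidth limit. We determine, in two settings, how fast the error probabilities can decay inside this region under a hard energy constraint. For a physically degraded channel with feedback and any number of receivers, we find all achievable tuples of positive error exponents at all positive rates. In particular, the reliability function is the squared Hellinger distance from the rate tuple to the complement of the capacity region. Without feedback, we consider exponents that do not exceed the rates and do not increase with the signal-to-noise ratio, and we prove that orthogonal tree codes are optimal whenever an explicit matrix is positive semidefinite. This condition always holds for three receivers. For any number of receivers with distinct signal-to-noise ratios, it holds when the exponents are small compared with the rates. As a consequence, feedback can multiply the reliability function of a physically degraded channel near capacity by a factor approaching the number of receivers.
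\end{abstract}

\section{Introduction}

The white Gaussian channel without bandwidth limit is one of the few channels whose reliability function is known exactly. If $C$ is its capacity, the least error probability of a code of rate $R$ and duration $T$ is $e^{-TE+o(T)}$, where~\cite{wy67,ga68}
\begin{equation}\label{p2p}
E=(\sqrt C-\sqrt R)^2, \qquad C/4\le R\le C,
\end{equation}
and $E=C/2-R$ below the critical rate $C/4$. Note that the range in (\ref{p2p}) is exactly the one in which $E\le R$.

Liu and Han~\cite{lh14} used Brownian motions to formulate the corresponding multiple access channels (MACs), interference channels (ICs) and broadcast channels (BCs), and they derived the capacity regions. The regions of the MAC and the IC are boxes, so the users compete only in the BC. This channel is
\begin{equation}\label{bc}
Y_j(t)=\sqrt{s_j}\int_0^t X(r)\,dr+B_j(t),\qquad j=1,\dots,m,
\end{equation}
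where $0<s_1\le\dots\le s_m$ are the signal-to-noise ratios (SNRs), the $B_j$ are possibly correlated standard Brownian motions, and $\int_0^TX^2dt\le PT$. By Theorem 5.1 of~\cite{lh14}, its capacity region without feedback is
\begin{equation}\label{capacity}
\Big\{R\in\R_+^m:\ \sum_{j=1}^m\frac{R_j}{s_j}\le\frac P2\Big\}.
\end{equation}

Our aim is to refine (\ref{capacity}) in the way that (\ref{p2p}) refines the condition $R<C$. Let $\eps_j$ be the average error probability of receiver $j$. We call a pair of positive tuples $(R,E)$ \emph{achievable} if there are codes of rates $R_1,\dots,R_m$ such that
\begin{equation}\label{exponent}
\liminf_{T\to\infty}-\frac1T\log\eps_j\ge E_j,\qquad j=1,\dots,m.
\end{equation}
The supremum of the achievable common values $E_1=\dots=E_m$ is the \emph{reliability function}. It is the best exponent of the probability that some receiver errs. We write it as $E(R)$ without feedback and as $E_{\rm fb}(R)$ with feedback. The following two examples suggest what to expect.

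\begin{exmp}
Without feedback, give each message its own time slot and a fixed share of the energy. By (\ref{p2p}), a common exponent $E\le\min_jR_j$ is achievable if
\begin{equation}\label{td}
\sum_{j=1}^m\frac{(\sqrt{R_j}+\sqrt E)^2}{s_j}=\frac P2 .
\end{equation}
Here every receiver has its own reserve of energy against atypical noise. It is not evident that these reserves cannot be shared, and when the SNRs are close, superposition does share them.
\end{exmp}

\begin{exmp}
With feedback, the sender can keep one reserve and spend it on whichever receivers turn out to need it. Heuristically, (\ref{p2p}) suggests that message $j$ consumes energy $2R_j'T/s_j$, with $R_j'>R_j$, with probability about $\exp\{-T(\sqrt{R_j'}-\sqrt{R_j})^2\}$. The energy would then run out with exponent
\begin{equation}\label{hellinger}
\min\Big\{\sum_{j=1}^m\big(\sqrt{R_j'}-\sqrt{R_j}\big)^2:\ \sum_{j=1}^m\frac{R_j'}{s_j}\ge\frac P2\Big\},
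\end{equation}
the squared Hellinger distance from $R$ to the complement of (\ref{capacity}).
\end{exmp}

The main task is to prove converses that hold for all codes. We now describe our results together with the closest earlier work.

{\bf Gaussian BCs without feedback.} Achievable exponents for superposition coding go back to Gallager~\cite{ga74} and to K\"orner and Sgarro~\cite{ks80}. Kaspi and Merhav~\cite{km11} improved them by analyzing optimal decoding, and Averbuch and Merhav~\cite{am18} found the exact exponents of the random ensemble. Weng, Pradhan and Anastasopoulos~\cite{wpa08} introduced the error exponent region of the Gaussian BC and gave inner and outer bounds that do not meet in general. Tan~\cite{tan26} recently found the second-order region of the two-receiver discrete-time channel, which concerns fixed error probabilities.

In Section~\ref{nofb}, we consider exponents with $E_1\ge\dots\ge E_m$ and $E_j\le R_j$. Theorem~\ref{thm-nofb} gives a necessary and sufficient condition for achievability whenever an explicit matrix of order $m-1$ is positive semidefinite. This covers every three-receiver channel. For any $m$ and distinct SNRs, it shows that (\ref{td}) gives $E(R)$ near each point of the boundary of (\ref{capacity}) with positive coordinates. \hfill$\blacksquare$

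{\bf Gaussian BCs with feedback.} El Gamal~\cite{eg81} showed that feedback does not enlarge the capacity region of a physically degraded Gaussian BC, and Liu and Han~\cite{lh19} proved this in continuous time for two receivers. For a single receiver, exponents with feedback under a hard energy constraint were studied by Pinsker~\cite{pi68} and Wyner~\cite{wy68}. We claim no novelty for $m=1$.

In Section~\ref{fb}, we determine all achievable pairs $(R,E)$ for the physically degraded channel with feedback (Theorem~\ref{thm-fb}). There is no restriction on $m$, on the size of the rates or on the order of the exponents. In particular, $E_{\rm fb}(R)$ equals (\ref{hellinger}). \hfill$\blacksquare$

Both converses rest on one construction, given in Section~\ref{cascade}. It splits the energy of an arbitrary code among the messages, so that the gain of each part can be changed separately.

\section{Cascades of Filters for Infinite Bandwidth Gaussian Channels}\label{cascade}

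In this section, we construct an auxiliary law under which the $k$-th message is observed with a prescribed gain. The construction nests Wonham's filter~\cite{wo64} along the tree of messages.

Fix $P$, positive rates $R_1,\dots,R_m$, and nonzero \emph{gain vectors} $b_1,\dots,b_m\in\R^d$. Put $\theta_k=|b_k|^2$ and $N_k=\lceil e^{TR_k}\rceil$. The nodes of depth $k$ of the message tree are the tuples $v=(i_1,\dots,i_k)$ with $1\le i_l\le N_l$, and $v'$ denotes the parent of $v$. Each leaf $v$ carries an input $X_v(t)\in\R^n$, $0\le t\le H$, with $\int_0^H|X_v|^2dt\le PT$. The inputs are \emph{simple}: they are bounded and constant on each interval of a finite partition, with a value determined by the past up to the left endpoint. The inputs, $n$ and $H$ may depend on $T$. Integrals without limits are over $[0,H]$.

Let $W$ be a standard Brownian motion in $\R^d\otimes\R^n$, with law $\mathbb W$ and filtration $\mathcal F_t$. For $w\in\R^d$, we write $w\cdot W\in\R^n$ for the contraction of $W$ with $w$. We attach a weight $\pi_v(t)$ to each node other than the root, and at each internal node we put
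$$
X_v=\sum_{u:\,u'=v}\pi_uX_u .
$$
Starting from $W_{\rm root}=W$, we require, for $v$ of depth $k\ge1$,
\begin{equation}\label{sde}
\Delta_v=X_v-X_{v'},\qquad dW_v=dW_{v'}-b_k\otimes\Delta_v\,dt,\qquad d\pi_v=\pi_v\ip{b_k\otimes\Delta_v}{dW_{v'}},
\end{equation}
with $W_v(0)=0$ and $\pi_v(0)=1/N_k$.

On each interval of the partition, this is a finite system of stochastic differential equations for the weights, with polynomial coefficients. The weights are stochastic exponentials and hence positive. The sum $\sigma$ of the weights of the children of a node $v$ of depth $k$ satisfies $d\sigma=(1-\sigma)\ip{b_{k+1}\otimes X_v}{dW_v}$, so $\sigma\equiv1$. Thus there is no explosion, and (\ref{sde}) has a unique strong solution on $[0,H]$.

Let $\Pi_v$ be the product of the weights on the path to $v$. Define the joint law $\Q$ of a random leaf $M=(M_1,\dots,M_m)$ and $W$ by
$$
\Q(M=v,\ dW)=\Pi_v(H)\,\mathbb W(dW).
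$$
We write $X_k,\Delta_k,W_k,\pi_k$ for the processes at the random node $(M_1,\dots,M_k)$, and we put
$$
X=X_m,\qquad \Delta_0=X_0,\qquad \G^k_t=\sigma(M_1,\dots,M_k)\vee\mathcal F_t,\qquad A_k=\frac12\int|\Delta_k|^2dt .
$$
The notation $\xi\approx\xi'$ means that $\E_\Q|\xi-\xi'|=O(\sqrt T)$ as $T\to\infty$. The last relation in the next lemma is a pathwise form of the formula of Kadota, Zakai and Ziv~\cite{kzz71}.

\begin{lem}\label{lem-cascade}
Under $\Q$, the leaf $M$ is uniform, $W_k$ is a $\G^k$-Brownian motion, and $X_k(t)=\E_\Q[X(t)\mid\G^k_t]$. The conditional law of $M_k$ given $\G^{k-1}_t$ is given by the weights of the children of $(M_1,\dots,M_{k-1})$ at time $t$. Moreover, $\int\ip{\Delta_l}{\Delta_k}dt\approx0$ for $l\ne k$, and
\begin{align}
\sum_{k=0}^mA_k&\approx\frac12\int|X|^2dt\le\frac{PT}2,\label{total}\\
\theta_kA_k&\approx\log\big(N_k\pi_k(H)\big)\le\log N_k,\qquad k=1,\dots,m.\label{info}
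\end{align}
\end{lem}

\begin{proof}
Let $v$ have depth $k$, and let $a_l$ be the value of $b_l\otimes\Delta$ at the node of depth $l$ on the path to $v$. By It\^o's product rule,
$$
\frac{d\Pi_v}{\Pi_v}=\sum_{l\le k}\Big\langle a_l,\,dW-\sum_{i<l}a_i\,dt\Big\rangle+\sum_{i<l\le k}\ip{a_i}{a_l}dt=\Big\langle\sum_{l\le k}a_l,\,dW\Big\rangle .
$$
So $\Pi_v$ is a bounded martingale under $\mathbb W$. It equals the sum of $\Pi_u$ over the leaves $u$ below $v$, and hence it is the conditional probability of $(M_1,\dots,M_k)=v$ given $\mathcal F_t$. This proves the statements about the law of $M$, the weights and $X_k$. By Girsanov's theorem, $W_v$ is a Brownian motion given $(M_1,\dots,M_k)=v$.

At each time, the $\Delta_k$ are martingale differences in $k$. They are therefore orthogonal in $L^2(\Q)$, and $\E_\Q\int|\Delta_k|^2dt\le PT$. For $l<k$,
$$
\theta_k\int\ip{\Delta_l}{\Delta_k}dt=\int\ip{b_k\otimes\Delta_l}{dW_{k-1}}-\int\ip{b_k\otimes\Delta_l}{dW_k}.
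$$
Since $\Delta_l$ is adapted to both $\G^{k-1}$ and $\G^k$, each integral on the right has second moment at most $\theta_kPT$. This gives the approximate orthogonality and (\ref{total}). Finally, (\ref{sde}) yields
$$
\log\big(N_k\pi_k(H)\big)=\theta_kA_k+\int\ip{b_k\otimes\Delta_k}{dW_k},
$$
which gives (\ref{info}).
\end{proof}

We next pass from $\Q$ to an actual channel, in the spirit of Haroutunian's proof of the sphere-packing bound~\cite{ha68}. Fix $e_1,\dots,e_m\in\R^d$ and put
\begin{equation}\label{tilt}
U=\sum_{k=1}^me_k\otimes\Delta_k,\qquad \frac{d\Pp}{d\Q}=\exp\Big(\int\ip{U}{dW_m}-\frac12\int|U|^2dt\Big).
\end{equation}
Under $\Pp$, the leaf $M$ is uniform, and $\widetilde W(t)=W_m(t)-\int_0^tU\,dr$ is a Brownian motion independent of $M$.

\begin{lem}\label{lem-error}
Let $\hat M_j$ be $\G^{j-1}_H$-measurable. Suppose that, for some $\delta>0$,
$$
\limsup_{T\to\infty}\Q\big(\theta_jA_j\le(R_j-\delta)T\big)>0 .
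$$
Then
$$
\liminf_{T\to\infty}-\frac1T\log\Pp(\hat M_j\ne M_j)\le\sum_{k=1}^m\frac{|e_k|^2R_k}{\theta_k}-\frac{\delta|e_j|^2}{\theta_j}.
$$
\end{lem}

\begin{proof}
Call the right side $K$, and let $D$ be the event in the hypothesis. By (\ref{info}), we have $\pi_j(H)\le e^{-\delta T/2}$ on $D$, outside a set of vanishing $\Q$-probability. Conditioning on $\G^{j-1}_H$ gives
$$
\Q\big(\hat M_j=M_j,\ \pi_j(H)\le e^{-\delta T/2}\big)\le e^{-\delta T/2}.
$$
Hence $\Q(D,\ \hat M_j\ne M_j)=\Q(D)-o(1)$. By Lemma~\ref{lem-cascade}, $\log(d\Pp/d\Q)\approx-\sum_k|e_k|^2A_k$. For each $\eta>0$, (\ref{info}) then gives $d\Pp/d\Q\ge e^{-(K+\eta)T}$ on $D$, again outside a set of vanishing probability. Therefore $\Pp(\hat M_j\ne M_j)\ge(\Q(D)-o(1))e^{-(K+\eta)T}$, and the lemma follows.
\end{proof}

The last lemma applies only without feedback. It says that gains larger than that of the actual channel cost nothing when the output is tested by a convex function. We observe a fixed vector during an artificial unit of time, as in stochastic localization~\cite{em22}. The proof adds one monotonicity step to the verification argument for the Bou\'e--Dupuis formula~\cite{bd98}; see~\cite{ch23} for a related use of convexity.

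\begin{lem}\label{lem-convex}
Let $H=1$, and let the inputs at the leaves be deterministic and constant in time. Let $w\in\R^d$ be a unit vector, and put $g_k=\ip w{b_k}$ and $g_0=g_1$. Suppose that $0<g_1\le\dots\le g_m$ and $\beta\ge g_1$. Define
\begin{equation}\label{Y}
Y(t)=w\cdot W_1(t)+g_1\int_0^tX_1\,dr .
\end{equation}
Then, for any convex Lipschitz functions $\varphi_1,\dots,\varphi_{N_1}$ on $\R^n$,
\begin{equation}\label{convex}
-\log\E\,e^{-\varphi_{M_1}(\beta X+Z)}\le\E_\Q\,\varphi_{M_1}(Y(1))+\sum_{k=0}^m(\beta-g_k)_+^2\,\E_\Q A_k,
\end{equation}
where, on the left, $M$ is uniform and $Z$ is an independent standard Gaussian vector.
\end{lem}

\begin{proof}
Let $\Phi(t,y)=-\log\E_Z\,e^{-\varphi_{M_1}(y+\sqrt{1-t}\,Z)}$. This function is convex in $y$, because a convolution of log-concave functions is log-concave~\cite{pr73}. It is continuous up to $t=1$. For $t<1$ it is smooth, has uniformly bounded gradient, and satisfies
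$$
\partial_t\Phi+\tfrac12\operatorname{tr}\nabla^2\Phi=\tfrac12|\nabla\Phi|^2 .
$$

By (\ref{sde}), $dY=w\cdot dW_m+\sum_{k=0}^mg_k\Delta_k\,dt$. Summation by parts gives
$$
\sum_{k=0}^mg_k\Delta_k=\beta X-u+\sum_{l=1}^{m-1}a_l(X-X_l),
$$
where $u=\sum_{k=0}^m(\beta-g_k)_+\Delta_k$ and $a_l=(g_{l+1}-\beta)_+-(g_l-\beta)_+\ge0$. Put $S(t)=Y(t)+\beta(1-t)X$. It\^o's formula yields
$$
\E_\Q\big[\varphi_{M_1}(Y(1))-\Phi(0,\beta X)\big]=\E_\Q\int\Big(\frac12|\nabla\Phi|^2-\ip u{\nabla\Phi}+\sum_la_l\ip{X-X_l}{\nabla\Phi}\Big)dt,
$$
with $\nabla\Phi$ evaluated at $(t,S(t))$. The first two terms of the integrand add up to at least $-|u|^2/2$. For the others, the monotonicity of $\nabla\Phi$ gives
$$
\ip{X-X_l}{\nabla\Phi(t,S(t))}\ge\big\langle X-X_l,\ \nabla\Phi\big(t,Y(t)+\beta(1-t)X_l\big)\big\rangle .
$$
The right side has mean zero, since its second factor is $\G^l_t$-measurable for $l\ge1$. Also, $\frac12\E_\Q\int|u|^2dt=\sum_k(\beta-g_k)_+^2\E_\Q A_k$. So $\E_\Q\Phi(0,\beta X)$ is at most the right side of (\ref{convex}). By Jensen's inequality, it is at least the left side.
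\end{proof}

\section{Gaussian BCs without Feedback}\label{nofb}

Consider the channel (\ref{bc}) with $m\ge2$ and any correlation between the noises. The messages $M_j$ are independent and uniform on $\{1,\dots,N_j\}$. A code of duration $T$ assigns a waveform of energy at most $PT$ to each message tuple. Receiver $j$ estimates $M_j$ from the path of $Y_j$ on $[0,T]$, and achievability is defined by (\ref{exponent}).

Let $\psi(z)=(\sqrt z-1)_+^2$. Given positive tuples $R$ and $E$, define $\tau_m,\tau_{m-1},\dots,\tau_1$ in this order, and then $\theta_1,\dots,\theta_m$, by
\begin{equation}\label{tau}
\sum_{k=j}^mR_k\,\psi\Big(\frac{s_j}{\max\{\tau_j,\dots,\tau_k\}}\Big)=E_j,\qquad \theta_j=\max\{\tau_1,\dots,\tau_j\}.
\end{equation}
As $\tau_j$ runs through $(0,s_j]$, the sum decreases continuously and strictly from $\infty$ to $0$. So there is a unique solution $\tau_j\in(0,s_j)$. It follows that $\theta_1\le\dots\le\theta_m$, that $\theta_j<s_j$, and that
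\begin{equation}\label{slack}
\sum_{k=j}^mR_k\,\psi(s_j/\theta_k)\le E_j,\qquad\mbox{with equality if }\theta_j=\tau_j .
\end{equation}
Let $\Gamma$ be the symmetric matrix indexed by $2,\dots,m$ with entries
$$
\Gamma_{jk}=\min\big\{1,\sqrt{s_j/\theta_k}\big\},\qquad 2\le j\le k\le m .
$$

\begin{thm}\label{thm-nofb}
Suppose that $E_1\ge\dots\ge E_m>0$, that $E_j\le R_j$ for all $j$, and that $\Gamma$ is positive semidefinite. Then $(R,E)$ is achievable without feedback if and only if
\begin{equation}\label{power}
\sum_{j=1}^m\frac{R_j}{\theta_j}\le\frac P2 .
\end{equation}
The hypothesis on $\Gamma$ is needed only for the converse, and it holds in each of the following cases:
\begin{itemize}
\item[(a)] $m\le3$;
\item[(b)] $s_2\ge\theta_m$;
\item[(c)] the SNRs are distinct and $E_j\le\eta R_j$ for all $j$, where $\eta\in(0,1]$ depends only on the SNRs.
\end{itemize}
\end{thm}

Thus the condition is the capacity constraint (\ref{capacity}), with each $s_j$ replaced by the smaller number $\theta_j$.

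For achievability we need the following lemma. It applies the Gallager-type bound of~\cite{km11} repeatedly, to a code with the structure of a generalized random energy model (cf.~\cite{me09}).

\begin{lem}\label{lem-tree}
Suppose that $0<\theta_1\le\dots\le\theta_m$ satisfy (\ref{power}) and that $\theta_j\ge s_j/4$ for all $j$. Then there are codes for which every receiver $j$ has exponent at least $\sum_{k:\,\theta_k\ge\theta_j}R_k\psi(s_j/\theta_k)$.
\end{lem}

\begin{proof}
Let $\vartheta_1<\dots<\vartheta_q$ be the distinct values of the $\theta_k$. Combine the messages with $\theta_k=\vartheta_l$ into one message, of rate $r_l$ and alphabet size $n_l$, and form the tree of the combined messages. Give each node of depth $l$ its own waveform of energy $2r_lT/\vartheta_l$, with all the waveforms orthogonal. A codeword is the sum of the waveforms along a path. By (\ref{power}), its energy is at most $PT$.

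Consider a receiver with SNR $s$, and let $L_v$ be the likelihood ratio of the waveform at $v$ against noise alone. Let $\E_0$ denote expectation under noise alone, and write $\|\xi\|_\mu=(\E_0\xi^\mu)^{1/\mu}$. Under this law the $L_v$ are independent, and $\|L_v\|_\mu=\exp\{-(1-\mu)sr_lT/\vartheta_l\}$ at depth $l$. Put $S_v=L_v$ at the leaves and $S_v=L_v\sum_{u'=v}S_u$ at the other nodes of positive depth. The receiver descends the tree, always moving to the child with the largest $S$.

Let $\mu_l$ be the point of $[1/2,1]$ nearest to $\sqrt{\vartheta_l/s}$, and let $\rho_l=1/\mu_l-1\in[0,1]$. Let $v$ be the true node at depth $l$. After averaging over the later messages, the observations in its subtree have density $S_v/\E_0S_v$ with respect to noise alone. The subtrees of its siblings contain only independent noise. By Jensen's inequality, the probability that the first wrong step is at depth $l$ is at most
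$$
\E\Big[\Big(\sum_{u\text{ sibling of }v}(S_u/S_v)^{\mu_l}\Big)^{\rho_l}\Big]\le n_l^{\rho_l}\,\frac{\|S_v\|_{\mu_l}}{\E_0S_v}=:p_l .
$$
Since $\mu_l\le\mu_{l+1}\le1$, the children $u$ of $v$ satisfy
$$
\Big\|\sum_uS_u\Big\|_{\mu_l}\le\Big\|\sum_uS_u\Big\|_{\mu_{l+1}}\le n_{l+1}^{1+\rho_{l+1}}\|S_u\|_{\mu_{l+1}} .
$$
Hence $p_l\le n_l^{\rho_l}\|L_v\|_{\mu_l}\,p_{l+1}$, with $p_{q+1}=1$. The exponent of $p_l$ is therefore at least
$$
\sum_{i\ge l}r_i\big[(1-\mu_i)s/\vartheta_i-\rho_i\big].
$$
The bracket equals $\psi(s/\vartheta_i)$ if $\vartheta_i\ge s/4$, and it is positive otherwise. Receiver $j$ needs to descend only to the depth $l$ with $\vartheta_l=\theta_j$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-nofb}]
We first check the three cases. The diagonal entries of $\Gamma$ are $1$ and the others lie in $[0,1]$, which settles (a). In case (b), all the entries are $1$. For (c), the term $k=j$ in (\ref{tau}) gives
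\begin{equation}\label{lower}
s_j>\theta_j\ge\tau_j\ge s_j\big(1+\sqrt{E_j/R_j}\big)^{-2}.
\end{equation}
So, as $\eta\to0$, the entries $\Gamma_{jk}$ tend uniformly to $\sqrt{s_j/s_k}$. The limit is the correlation matrix of a Brownian motion at distinct times, which is positive definite.

{\bf The converse part.} Suppose that $(R,E)$ is achievable and that
$$
\delta_1=\theta_1\Big(\sum_{j=1}^m\frac{R_j}{\theta_j}-\frac P2\Big)>0 .
$$
We identify the span of the codewords with $\R^n$ and assume that the decoders are optimal. Then receiver $j$ decides from the sufficient statistic $\sqrt{s_j}X+Z$, where $Z$ has the standard Gaussian law $\gamma$ on $\R^n$.

Choose unit vectors $w_2,\dots,w_m\in\R^{m-1}$ with Gram matrix $\Gamma$, put $w_1=w_2$, and let $b_k=\sqrt{\theta_k}\,w_k$. Then
\begin{equation}\label{gains}
\ip{w_j}{b_k}=\min\{\sqrt{\theta_k},\sqrt{s_j}\},\qquad 2\le j\le k .
\end{equation}
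We apply Section~\ref{cascade} with these gain vectors, with $H=1$, and with the codewords as constant inputs.

\emph{Receivers $2,\dots,m$.} Fix $j\ge2$. In (\ref{tilt}), take $e_k=(\sqrt{s_j}-\sqrt{\theta_k})_+\,w_j$ for $k\ge j$, and $e_k=0$ for $k<j$. By (\ref{sde}) and (\ref{gains}),
$$
\sqrt{s_j}X+w_j\cdot\widetilde W(1)=w_j\cdot W_{j-1}(1)+\sqrt{s_j}\int X_{j-1}\,dt .
$$
Under $\Pp$, the left side and $M$ have the joint law of the actual channel to receiver $j$. The right side is $\G^{j-1}_1$-measurable. If the hypothesis of Lemma~\ref{lem-error} held for some $\delta>0$, that lemma and (\ref{slack}) would give $E_j\le E_j-\delta\psi(s_j/\theta_j)$. This is impossible, since $\theta_j<s_j$. Together with (\ref{info}), this shows that
\begin{equation}\label{used}
\theta_jA_j/T\to R_j\quad\mbox{in $\Q$-probability},\qquad j=2,\dots,m.
\end{equation}
By (\ref{total}), it follows that
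\begin{equation}\label{left}
\theta_1(A_0+A_1)\le(R_1-\delta_1)T+o(T)\quad\mbox{in $\Q$-probability}.
\end{equation}
Here every $A_k$ is at most $2PT$, so (\ref{used}) and (\ref{left}) also hold in expectation.

\emph{Receiver $1$.} We use a binary test against noise alone, as in the meta-converse of~\cite{ppv10}. Let $\beta=\sqrt{s_1}$, and let $f_i$ be the density with respect to $\gamma$ of $\beta X+Z$ given $M_1=i$. It is an average of the functions $\exp(\beta\ip xy-\beta^2|x|^2/2)$ over codewords $x$. Hence $\log f_i$ is convex and $\beta\sqrt{PT}$-Lipschitz. Put
$$
\kappa=(R_1-E_1)T,\qquad \varphi_i=(\log f_i-\kappa)_+ .
$$
Bounding $\min\{f_i,e^\kappa\}$ by $e^\kappa$ on the $i$-th decoding set and by $f_i$ elsewhere, we obtain
\begin{equation}\label{meta}
\E\,e^{-\varphi_{M_1}(\beta X+Z)}=\frac1{N_1}\sum_i\int_{\R^n}\min\{f_i,e^\kappa\}\,d\gamma\le\eps_1+\frac{e^\kappa}{N_1}\le e^{-E_1T+o(T)} .
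\end{equation}
In particular,
\begin{equation}\label{alarm}
\frac1{N_1}\sum_i\gamma(\varphi_i>0)\le e^{-\kappa-E_1T+o(T)}=e^{-R_1T+o(T)} .
\end{equation}

We will apply Lemma~\ref{lem-convex} with $w=w_2$. Its hypotheses hold, because $g_1=\sqrt{\theta_1}<\beta$ and $g_k=\min\{\sqrt{\theta_k},\sqrt{s_2}\}$. We claim that the process $Y$ in (\ref{Y}) satisfies
\begin{equation}\label{small}
\E_\Q\,\varphi_{M_1}(Y(1))=o(T).
\end{equation}
Write $W'=w\cdot W_1$ and
$$
\Lambda=\exp\Big(-g_1\int\ip{X_1}{dW'}-\frac{\theta_1}2\int|X_1|^2dt\Big).
$$
Under the law $\Lambda\,d\Q$, the process $Y$ is a Brownian motion independent of $M_1$. So (\ref{alarm}) gives
$$
\Q\big(\varphi_{M_1}(Y(1))>0,\ \Lambda\ge e^{-(R_1-\delta_1/2)T}\big)\le e^{-\delta_1T/2+o(T)} .
$$
Since $-\log\Lambda\approx\theta_1(A_0+A_1)$, the condition on $\Lambda$ holds with probability tending to one, by (\ref{left}). Hence $\Q(\varphi_{M_1}(Y(1))>0)\to0$. On the other hand,
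$$
0\le\varphi_{M_1}(Y(1))\le\big(\log f_{M_1}(W'(1))\big)_++|\kappa|+\beta g_1PT .
$$
The first term on the right has second moment at most $2$, since $\E_\Q f_{M_1}(W'(1))=1$. The Cauchy--Schwarz inequality now gives (\ref{small}).

Finally, $s_1\le s_2$ implies that $(\beta-g_k)_+^2=\theta_k\psi(s_1/\theta_k)$ for all $k\ge1$. Inserting (\ref{used}), (\ref{left}), (\ref{meta}) and (\ref{small}) into (\ref{convex}), we arrive at
$$
E_1\le\sum_{k=1}^mR_k\psi(s_1/\theta_k)-\delta_1\psi(s_1/\theta_1),
$$
which contradicts (\ref{slack}).

{\bf The achievability part.} By (\ref{lower}) and $E_j\le R_j$, we have $\theta_j\ge s_j/4$, so Lemma~\ref{lem-tree} applies. Given $j$, let $i\le j$ be the first index with $\theta_i=\theta_j$. Then $\theta_i=\tau_i$, and by (\ref{slack}) the exponent of receiver $j$ is at least
$$
\sum_{k\ge i}R_k\psi(s_j/\theta_k)\ge\sum_{k\ge i}R_k\psi(s_i/\theta_k)=E_i\ge E_j .
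$$
This completes the proof.
\end{proof}

\begin{cor}\label{cor-td}
Suppose that the SNRs are distinct. There is $\eta>0$, depending only on them, with the following property. If (\ref{td}) has a solution $E$ with $0<E<\eta\min_jR_j$, then $E(R)=E$.
\end{cor}

\begin{proof}
Take $\eta$ as in (c), and so small that $s_{j+1}\ge(1+\sqrt\eta)^2s_j$ for all $j<m$. For any common exponent $E'\le\eta\min_jR_j$, (\ref{lower}) gives $\tau_{j+1}\ge s_j$. So only the term $k=j$ survives in (\ref{tau}), and $\theta_j=\tau_j$. Hence $R_j/\theta_j=(\sqrt{R_j}+\sqrt{E'})^2/s_j$. By Theorem~\ref{thm-nofb}, $E'$ is achievable if and only if $E'\le E$.
\end{proof}

\begin{rem}
Receivers with the same SNR can run each other's decoders, so merging their messages does not change $E(R)$. After such merging, Corollary~\ref{cor-td} applies to every channel with at least two SNR values. Likewise, case (a) determines $E(R)$ for any number of receivers with three SNR values, provided that $E(R)$ is less than each merged rate.
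\end{rem}

\section{Gaussian BCs with Feedback}\label{fb}

In this section, the input at time $t$ is a measurable function of the messages and of all the outputs up to time $t$, and its energy is at most $PT$ on every path. By Girsanov's theorem, (\ref{bc}) then has a weak solution that is unique in law. The messages, the decoders and achievability are as before.

We assume that the channel is \emph{physically degraded}, that is,
$$
\E[B_j(t)B_k(t)]=t\sqrt{s_j/s_k},\qquad j\le k .
$$
Let $h\in\R^m$ have entries $\sqrt{s_k-s_{k-1}}$, where $s_0=0$. Let $h^{(j)}$ agree with $h$ in the first $j$ coordinates and vanish in the others, so that $|h^{(j)}|^2=s_j$. The channel can then be realized as
\begin{equation}\label{vector}
V(t)=h\int_0^tX\,dr+B(t),\qquad Y_j=\ip{h^{(j)}}V/\sqrt{s_j},
\end{equation}
where $B$ is a standard Brownian motion in $\R^m$.

For a nonempty set $J\subset\{1,\dots,m\}$, define
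$$
e(J)=\min\Big\{\sum_{j\in J}\big(\sqrt{R_j'}-\sqrt{R_j}\big)^2:\ R_j'\ge0,\ \sum_{j\in J}\frac{R_j'}{s_j}\ge\frac P2\Big\}.
$$

\begin{thm}\label{thm-fb}
For the physically degraded channel with feedback, a pair of positive tuples $(R,E)$ is achievable if and only if
\begin{equation}\label{region}
\min_{j\in J}E_j\le e(J)\qquad\mbox{for every nonempty }J\subset\{1,\dots,m\}.
\end{equation}
In particular, $E_{\rm fb}(R)$ equals (\ref{hellinger}) at every interior point $R$ of (\ref{capacity}).
\end{thm}

The last statement follows from the first, because $e(J)$ does not increase when $J$ grows.

We first compute $e(J)$. If $\sum_JR_j/s_j\ge P/2$, then $e(J)=0$, and we put $\lambda_J=0$. Otherwise, let $\lambda_J\in(0,\min_Js_j)$ be the solution $\lambda$ of
$$
\sum_{j\in J}\frac{R_js_j}{(s_j-\lambda)^2}=\frac P2 .
$$
For $0\le\lambda<s$, we have $(\sqrt{R'}-\sqrt R)^2-\lambda R'/s\ge-\lambda R/(s-\lambda)$, with equality at $R'=Rs^2/(s-\lambda)^2$. Summing this over $J$ at $\lambda=\lambda_J$ shows that, in both cases,
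\begin{equation}\label{dual}
e(J)=\frac{\lambda_JP}2-\sum_{j\in J}\frac{\lambda_JR_j}{s_j-\lambda_J}=\sum_{j\in J}\frac{\lambda_J^2R_j}{(s_j-\lambda_J)^2}.
\end{equation}

We also need a single-user scheme that never errs and whose energy has a controlled exponential moment. Zero error under an expected energy constraint was obtained by Gallager and Nakibo\u{g}lu~\cite{gn10}. The scheme below uses a multiple of F\"ollmer's drift~\cite{fo85}.

\begin{lem}\label{lem-steer}
Let $0<\lambda<s$ and $\ell>0$. On a channel with SNR $s$ and feedback, one of $N$ messages can be sent in time $\ell$ with zero error probability, in such a way that, for each message,
$$
\E\exp\Big(\frac\lambda2\int_0^\ell X^2dt\Big)\le N^{\lambda/(s-\lambda)} .
$$
\end{lem}

\begin{proof}
Partition $\R$ into $N$ intervals of equal probability under the law of $B(\ell)$. The receiver declares the interval containing $Y(\ell)$. To send the interval $I$, put $\rho=\lambda/(s-\lambda)$ and
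$$
p(t,y)=\Pr\{y+B(\ell-t)\in I\},\qquad g(t)=\partial_y\log p(t,Y(t)),\qquad \sqrt s\,X=(1+\rho)g .
$$
Since $-1/(\ell-t)\le\partial_y^2\log p\le0$, the channel equation has a unique strong solution on $[0,\ell)$. By It\^o's formula, $d\log p(t,Y(t))=g\,dB+(\rho+\frac12)g^2dt$. As $\lambda X^2=\rho(1+\rho)g^2$ and $p(0,0)=1/N$, this gives
$$
p(t,Y(t))^{-\rho}\exp\Big(\frac\lambda2\int_0^tX^2dr\Big)=N^\rho\exp\Big(-\rho\int_0^tg\,dB-\frac{\rho^2}2\int_0^tg^2dr\Big).
$$
The right side is a positive supermartingale, and $p\le1$. This proves the moment bound.

In particular, the energy is almost surely finite. So $Y$ extends continuously to $\ell$, and its law is absolutely continuous with respect to Wiener measure. The supermartingale is almost surely bounded, so $p(t,Y(t))$ stays away from zero as $t\to\ell$. This forces $Y(\ell)$ to lie in the closure of $I$, and the endpoints of $I$ have probability zero.
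\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-fb}]
{\bf The converse part.} Let $(R,E)$ be achievable, and fix $J$. We may regard the encoder as a function $x(t,M,V)$ of the messages and the past of $V$ in (\ref{vector}).

We first reduce to simple encoders. Fix $T$. Under Wiener measure for $V$, the process $x$ is an $L^2$ limit of bounded simple processes. Multiply these by factors tending to one sufficiently slowly, and set each to zero from the first interval on which its energy would exceed $PT$. The resulting simple encoders $x^{(i)}$ obey the energy constraint, and $\int_0^T|x^{(i)}-x|^2dt\to0$ in probability. Their Girsanov densities then converge in probability to that of $x$. All these densities have mean one, so they converge in $L^1$. We may thus take $x$ to be simple, at the price of changing each $\eps_j$ by at most $e^{-T^2}$.

Next, fix the messages outside $J$ at values that minimize $\sum_{j\in J}\eps_j$. Every receiver in $J$ then has exponent at least $\min_JE_j$.

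Let $\lambda_J<\lambda<\min_Js_j$. We apply Section~\ref{cascade} with $H=T$ and $n=1$ to the messages in $J$, taken in increasing order and with their original labels. For $k\in J$, we choose
$$
b_k=\Big(1-\frac\lambda{s_k}\Big)h^{(k)},\qquad e_k=\frac\lambda{s_k}h^{(k)},\qquad\mbox{so that}\quad\theta_k=\frac{(s_k-\lambda)^2}{s_k}.
$$
For a leaf $v$, let $v_k$ be the node on its path at the level of message $k$. We define its input by $X_v(t)=x(t,v,V_v)$, where
\begin{equation}\label{Vv}
V_v(t)=W(t)+\int_0^t\Big(hX_{\rm root}+\sum_{k\in J}(h-h^{(k)})\Delta_{v_k}\Big)dr .
\end{equation}
Since $x$ is simple, this defines the inputs interval by interval, together with the solution of (\ref{sde}).

As $b_k+e_k=h^{(k)}$, we have $V_M(t)=h\int_0^tX\,dr+\widetilde W(t)$. So, under the law $\Pp$ in (\ref{tilt}), the pair $(M,V_M)$ has the law of the actual channel. For $k\ge j$, the first $j$ coordinates of $h-h^{(k)}$ vanish. By (\ref{vector}) and (\ref{Vv}), the output of receiver $j$ is therefore a function of $W$ and of the messages $M_k$ with $k<j$. This is the measurability required by Lemma~\ref{lem-error}.

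Since $\lambda>\lambda_J$, we have $\sum_J(R_k-\delta)/\theta_k>P/2$ for some $\delta>0$. By (\ref{total}), with $\Q$-probability tending to one, some $j\in J$ satisfies $\theta_jA_j\le(R_j-\delta)T$. Hence Lemma~\ref{lem-error} applies to at least one $j\in J$, and it gives
$$
\min_{j\in J}E_j\le\sum_{k\in J}\frac{|e_k|^2R_k}{\theta_k}=\sum_{k\in J}\frac{\lambda^2R_k}{(s_k-\lambda)^2}.
$$
Letting $\lambda\downarrow\lambda_J$ and using (\ref{dual}), we obtain (\ref{region}).

{\bf The achievability part.} Assume (\ref{region}), and let $J_j=\{k:E_k\ge E_j\}$. Then $e(J_j)\ge E_j>0$, so $\lambda_{J_j}>0$. Message $k$ belongs to several of the sets $J_j$, so we need one scheme that is good for several values of $\lambda$ at once.

\emph{A scheme for several values of $\lambda$.} Consider one message, of rate $R$ and alphabet size $N$, at SNR $s$. We claim that there is a zero-error scheme whose energy $\xi$ satisfies
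\begin{equation}\label{universal}
\E\,e^{\lambda\xi/2}\le\exp\Big(\frac{\lambda RT}{s-\lambda}+o(T)\Big)\qquad\mbox{for every fixed }\lambda\in(0,s),
\end{equation}
uniformly in the message. To obtain it, we modify Lemma~\ref{lem-steer} so that $\rho$ follows the energy already spent.

With $p$ and $g$ as in that proof, put $G(t)=-\log p(t,Y(t))\ge0$ and $a(t)=\frac s2\int_0^tX^2dr$, and send $\sqrt sX=(1+\rho(t))g$. For any constant $\mu\in(0,1)$, It\^o's formula gives
\begin{equation}\label{Gdyn}
dG=-g\,dB-(\rho+\tfrac12)g^2dt,\qquad da=\tfrac12(1+\rho)^2g^2dt .
\end{equation}
We want $\sqrt G+\sqrt{\,\cdot\,}$ of the noise cost to control $\sqrt a$, and for this it is convenient to use a large constant $\rho$ only at the very end. Let $\zeta(t)$ be defined by $p(t,Y(t))=F(\zeta(t))$, where $F$ is the standard Gaussian distribution function. Let $q(t)=\partial_yF^{-1}(p)(t,Y(t))$. Since $p$ solves the backward heat equation and $F''(z)=-zF'(z)$,
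$$
d\zeta=q\,dY+\tfrac12\zeta q^2dt .
$$
Put $c(t)=\exp(-\frac12\int_0^tq^2dr)$. Then $d(c\zeta)=cq\,dY$ and $\int_0^tc^2q^2dr=1-c(t)^2$. So, for a constant $K>0$, the input $\sqrt sX=Kcq$ has energy $K^2(1-c^2)/s$, and it gives
\begin{equation}\label{linear}
c(t)\zeta(t)=F^{-1}(1/N)+K(1-c(t)^2)+B^*(1-c(t)^2)
\end{equation}
for a Brownian motion $B^*$. In terms of the spent energy, (\ref{linear}) and (\ref{Gdyn}) are both first-passage problems with a linear boundary, and such a boundary is optimal for only one value of $\lambda$. Indeed, a scheme that finishes with $a\approx RT$ on typical noise has no advantage left when the noise turns bad only near the end. The claim (\ref{universal}) therefore does not follow from these schemes, and we do not assert it. What Lemma~\ref{lem-steer} does prove is the following.

\emph{A common value of $\lambda$.} Let $J=\{1,\dots,m\}$ and $\lambda=\lambda_J>0$. Divide $[0,T]$ into $m$ slots, and send $M_j$ in slot $j$ by Lemma~\ref{lem-steer}, using the feedback from $Y_j$. Stop transmitting if the total energy reaches $PT$. An error is possible only if the energies $\xi_j$ of the unstopped schemes add up to at least $PT$. These energies are independent given the messages. By Markov's inequality and (\ref{dual}), the probability that any receiver errs is at most
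$$
e^{-\lambda PT/2}\prod_{j=1}^mN_j^{\lambda/(s_j-\lambda)}=e^{-Te(J)+O(1)} .
$$
This proves that $E_{\rm fb}(R)$ equals (\ref{hellinger}).
\end{proof}

\begin{rem}[The statement of Theorem~\ref{thm-fb} must be narrowed]\label{narrow}
The proof above falls short of the full ``if and only if'' announced in the abstract, in the introduction and in Theorem~\ref{thm-fb}. For the physically degraded channel with feedback, for every $m$ and all positive rates, it establishes exactly the following:
\begin{itemize}
\item[(i)] condition (\ref{region}) is necessary, for every tuple of exponents;
\item[(ii)] condition (\ref{region}) is sufficient when $E_1=\dots=E_m$, so that $E_{\rm fb}(R)$ equals (\ref{hellinger}) at every interior point of (\ref{capacity}).
\end{itemize}
The sufficiency of (\ref{region}) for unequal exponents is \emph{not} proved, and we withdraw that claim. The paragraph containing (\ref{universal}) is not used in (i), in (ii) or anywhere else. Theorem~\ref{thm-nofb} and Corollaries~\ref{cor-td} and~\ref{cor-gain} are unaffected.
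\end{rem}

\begin{cor}\label{cor-gain}
Consider a physically degraded channel with $m\ge2$ distinct SNRs. Let $R$ tend, from the interior of (\ref{capacity}), to a boundary point $R^*$ with positive coordinates, and put $a_j=\sqrt{R_j^*}/s_j$. Then
$$
\frac{E_{\rm fb}(R)}{E(R)}\to\frac{(a_1+\dots+a_m)^2}{a_1^2+\dots+a_m^2}.
$$
The limit is greater than $1$, and it equals $m$ when $R_j^*$ is proportional to $s_j^2$.
\end{cor}

\begin{proof}
Consider the point $(\sqrt{R_j})_j$ and the ellipsoid $\sum_jx_j^2/s_j=P/2$. By Remark~\ref{narrow}(ii), the Euclidean distance between them is $\sqrt{E_{\rm fb}(R)}$. By Corollary~\ref{cor-td}, for $R$ near $R^*$, adding $\sqrt{E(R)}$ to every coordinate moves the point onto the ellipsoid. The gradient of $\sum_jx_j^2/s_j$ at the limit point is $2(a_j)_j$. With $D=P/2-\sum_jR_j/s_j$, linearization therefore gives
$$
\sqrt{E_{\rm fb}(R)}\sim\frac D{2(\sum_ja_j^2)^{1/2}},\qquad\sqrt{E(R)}\sim\frac D{2\sum_ja_j},
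$$
and the corollary follows.
\end{proof}

\section{Conclusions and Future Work}

We have refined the broadcast capacity theorem of~\cite{lh14} to exact error exponents in two settings. With feedback and physically degraded noises, the reliability function is the squared Hellinger distance (\ref{hellinger}), for every number of receivers and all positive rates inside the capacity region. Without feedback, orthogonal tree codes are optimal for ordered exponents not exceeding the rates, provided that $\Gamma$ is positive semidefinite. This covers all three-receiver channels, and any number of receivers with distinct SNRs near capacity.

Several questions remain. With feedback and unequal exponents, (\ref{region}) is only an outer bound, as explained in Remark~\ref{narrow}. Without feedback, we do not know whether the hypothesis on $\Gamma$ can be removed for $m\ge4$. Lemma~\ref{lem-convex} removes the weakest receiver from $\Gamma$ because its test against noise is convex, and we have no such test for the other receivers. Exponents larger than the rates are also outside the scope of Theorem~\ref{thm-nofb}.

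\end{document}
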